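# On the Timing of Newton Steps in the Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bertsekas combined gradient projection with Newton's method by allowing a Newton step once the active set stops changing. We ask what earlier Newton steps, taken on a wrong face, contribute to finding the right one. We consider smooth, strongly convex, bound-constrained problems in $N$ variables with condition number bounded independently of $N$, exponentially decaying coupling, and independent random linear costs of bounded density. The starting point is at bounded distance from the solution in the maximum norm. Let $\rho$ be the contraction factor of the constant-step projection iteration, and let $T_N=\ln N/\ln(1/\rho)$. Suppose full Newton steps are taken after $\tau_1<\cdots<\tau_r$ projection steps, spaced by at least a constant that depends on a tolerance $\epsilon$ but not on $N$. We prove that, with high probability, the last one is taken on the optimal face as soon as the *sum* $\tau_1+\cdots+\tau_r$ reaches $(1+\epsilon)T_N$. Thus $O(\sqrt{\ln N})$ steps suffice in all. For every $\rho$, a tridiagonal quadratic program started at the origin shows that a sum of $(1-\epsilon)T_N$ is not enough. On that example the original switching test postpones the first Newton step for about $T_N$ iterations, and no method that retains the constraints with positive multiplier estimates improves on the order $\sqrt{\ln N}$.**

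## I. Introduction

The gradient projection method of Goldstein [1] and Levitin and Polyak [2] minimizes a function $f$ over a closed convex set $Q$ by repeating the step

$$\Gamma(x)=P_Q[x-s\nabla f(x)], \tag{1}$$

where $P_Q$ is the projection on $Q$ and $s>0$ is a step size. In 1976 Bertsekas [3] studied the case of bounds on the variables, with optimal control as the main application. He showed that near a nondegenerate minimum $\bar x$ the set $A(x)$ of variables at their bounds becomes correct after finitely many steps. He then proposed to take a Newton step on the current face when a trial projection step passes the test

$$A[\Gamma(x)]=A(x). \tag{2}$$

This design gives the two methods separate tasks: projection finds the face, and Newton's method minimizes on it. The computations in [3, Table II] suggest a less clean division. Several Newton steps precede the final one in the larger problems, and the iteration count grows only from 4 to 23 as the horizon grows from 12 to 365. One is led to ask how much a Newton step on a wrong face shortens the search for the right face, and how the gain depends on when the step is taken.

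The closest quantitative results concern projection steps alone. Nutini, Schmidt, and Hare [4], following Liang, Fadili, and Peyré [5], bound the identification time by an expression of the form $\ln(C|x_0-\bar x|/\delta)/\ln(1/\rho)$. Here $\rho$ is the contraction factor of (1) and $\delta$ measures the distance to degeneracy. With $N$ randomly perturbed variables, $\delta$ is typically of order $1/N$, and the bound is of order

$$T_N=\frac{\ln N}{\ln (1/\rho)}. \tag{3}$$

Newton or subspace steps on faces not yet known to be optimal are standard in practice [6], [7], [8], and we claim no novelty for them. Their local convergence theory starts in a neighborhood of $\bar x$ that may shrink with $N$. Results on mesh independence [9] and its failure [10] concern the refinement of one fixed continuous problem rather than a growing horizon. Probabilistic analyses of pivoting and policy iteration [11], [12], [13] cover other, less structured problems and give bounds polynomial in the dimension. We know of no result that determines the effect of the timing of the Newton steps.

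We show that for well-conditioned, locally coupled problems with random linear costs, *the times of the Newton steps add*. If suitably spaced Newton steps are taken after $\tau_1,\dots,\tau_r$ projection steps, the face has been found, with high probability, once

$$\tau_1+\cdots+\tau_r\geq(1+\epsilon)T_N. \tag{4}$$

A single Newton step at the end calls for about $T_N$ projection steps. Two Newton steps cut this number in half, three cut it to a third, and regularly repeated ones reduce it to $O(\sqrt{\ln N})$.

Section II proves (4). Section III shows on a storage problem that its constant is exact and that the test (2) forfeits the gain. Section IV gives a lower bound for a wide class of active-set methods, and shows that the assumptions on conditioning and coupling cannot simply be dropped.

We borrow the perturbation model from smoothed analysis [12], in the bounded-density form of [14]. The exponentially weighted norms go back to Combes and Thomas [15]; see [16] for related decay estimates in optimization.

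Coordinates are written as superscripts and a prime denotes transposition. The Euclidean norm and its matrix norm are written $|\cdot|$, and the maximum norm $|\cdot|_\infty$.

## II. An Additive Law for the Times of the Newton Steps

Consider the problem

$$\min_{x\in Q} f(x)=F(x)-b'x,\qquad Q=\{x\in R^N\mid \lambda_i\le x^i\le\mu_i,\ i=1,\dots,N\}, \tag{5}$$

where $\mu_i-\lambda_i\ge1$ and infinite bounds are allowed. The function $F$ is deterministic and twice continuously differentiable on a neighborhood of $Q$, with Hessian $H(x)$.

*Assumption 1:* For some $\rho\in(0,1)$ we have $|I-sH(x)|\le\rho$ for all $x\in Q$.

*Assumption 2:* For some $\alpha,K>0$, all $x,\tilde x\in Q$, and all $i$,

$$s\sum_l e^{\alpha|i-l|}|H_{il}(x)|\le K,\qquad s\sum_l e^{\alpha|i-l|}|H_{il}(x)-H_{il}(\tilde x)|\le K|x-\tilde x|_\infty .$$

*Assumption 3:* The coordinates of $b$ are independent, with densities bounded by $\phi$.

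Assumption 1 holds if $mI\le H(x)\le LI$ with $m>0$ and $s<2/L$. It implies that (5) has a unique solution $\bar x$. Asymptotic statements refer to $N\to\infty$ with the constants in these assumptions fixed.

For instance, let $x$ list in time order the controls of a uniformly exponentially stable linear system with bounded dimensions and coefficients. Let each stage cost be the sum of a convex function and a fixed positive multiple of the squared norm of the control, with uniformly bounded and uniformly Lipschitz Hessians. The influence of a control on later states decays geometrically, and hence so do the off-diagonal blocks of $H$ and their Lipschitz constants. For small enough $s$, Assumptions 1 and 2 then hold uniformly in the horizon.

A *schedule* is a sequence of integers $0=\tau_0<\tau_1<\cdots<\tau_r$, with $r\ge1$. Put $t_j=\tau_j-\tau_{j-1}$ for $j\ge1$. The *spacing* of the schedule is the least of these gaps, and its *weight* is $W=\tau_1+\cdots+\tau_r$.

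*Scheduled Combination of Gradient Projection and Newton's Method*

*Step 1:* Choose $u_0\in Q$, and perform Steps 2 and 3 for $j=1,\dots,r$.

*Step 2:* Take $t_j$ projection steps, obtaining $x_j=\Gamma^{t_j}(u_{j-1})$.

*Step 3:* Let $z_j$ minimize $\nabla f(x_j)'z+\frac12z'H(x_j)z$ subject to $z^i=0$ for $i\in A(x_j)$. Set $u_j=P_Q(x_j+z_j)$.

Step 3 is the projected Newton step [3, eq. (27)] with unit length and no line search. The *status* of a variable is "at its lower bound," "at its upper bound," or "free." A variable is *wrong* at $x$ if its status differs from that at $\bar x$. A run of the method *identifies the optimal face* if no variable is wrong at $x_r$.

*Proposition 1:* Let Assumptions 1–3 hold, and let $\bar\rho\in(\rho,1)$ and $R>0$. There is an integer $t_0$, depending only on $\rho,\bar\rho,\alpha,K,\phi/s$, and $R$, with the following property. For each index $i$ and each $w\ge0$, outside an event of probability at most $\bar\rho^{\,w}$, variable $i$ has its correct status at $x_r$ in every run with $|u_0-\bar x|_\infty\le R$, spacing at least $t_0$, and weight at least $w$.

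One exceptional event serves for all runs, so the schedule may be chosen adaptively. The idea of the proof is that a Newton step removes the error, to first order, except near variables that are wrong. Each further failure requires a new, nearly degenerate variable close to the previous one, and the probability bounds for these variables multiply.

We need three lemmas. Fix $\rho<q<p<\bar\rho$, and define

$$\eta=\alpha\min\Big\{1,\frac{q-\rho}{K}\Big\},\qquad S=\sum_{k=-\infty}^{\infty}e^{-\eta|k|/2},\qquad \|v\|_i^2=\sum_l e^{-2\eta|i-l|}(v^l)^2 .$$

The projection $P_Q$ acts coordinatewise, so it is nonexpansive in each norm $\|\cdot\|_i$. Also,

$$|v^i|\le\|v\|_i\le\sqrt S\,\max_l e^{-\eta|i-l|/2}|v^l|. \tag{6}$$

Write $G(x)=x-s\nabla f(x)$ and $\bar y=G(\bar x)$, so that $\bar x=P_Q(\bar y)$. The *margin* of variable $i$ is

$$\delta_i=\min\{|\bar y^i-\lambda_i|,\ |\bar y^i-\mu_i|\}.$$

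*Lemma 1:* For all $x,\tilde x\in Q$ and all $i$, the induced matrix norms satisfy

$$\|I-sH(x)\|_i\le q,\qquad \|sH(x)-sH(\tilde x)\|_i\le K|x-\tilde x|_\infty .$$

Consequently $\|G(x)-\bar y\|_i\le q\|x-\bar x\|_i$.

*Proof:* Let $\Lambda$ be diagonal with entries $e^{-\eta|i-l|}$, so that $\|M\|_i=|\Lambda M\Lambda^{-1}|$. For $M=I-sH(x)$, the $(k,l)$ entry of $\Lambda M\Lambda^{-1}-M$ has absolute value at most

$$s|H_{kl}(x)|\,(e^{\eta|k-l|}-1)\le\frac\eta\alpha\, s|H_{kl}(x)|\,e^{\alpha|k-l|},$$

by convexity of the exponential. The right side defines a symmetric nonnegative matrix with row sums at most $q-\rho$, and hence with norm at most $q-\rho$. This proves the first inequality.

Similarly, the entries of $\Lambda s[H(x)-H(\tilde x)]\Lambda^{-1}$ are dominated by those of a symmetric matrix with row sums at most $K|x-\tilde x|_\infty$. The last assertion follows by integrating the Jacobian $I-sH$ of $G$ along the segment from $\bar x$ to $x$. Q.E.D.

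*Lemma 2:* Let $x=P_Q(y)$ with $|y-\bar y|_\infty<\frac12$, and let $u$ result from Step 3 at $x$. Every variable $l$ that is wrong at $x$ satisfies $\delta_l\le|y^l-\bar y^l|$. Moreover, if $d^l=\delta_l$ for these variables and $d^l=0$ for the others, then for all $i$

$$(1-q)\|u-\bar x\|_i\le\|d\|_i+K|x-\bar x|_\infty\|x-\bar x\|_i . \tag{7}$$

The last term may be omitted if $F$ is quadratic.

*Proof:* The $l$th coordinate of $P_Q$ is affine on each of the intervals $(-\infty,\lambda_l]$, $(\lambda_l,\mu_l)$, $[\mu_l,\infty)$, which correspond to the three statuses. Let $\pi^l$ be the affine piece belonging to the interval that contains $y^l$. The linear part $D$ of the resulting affine map $\pi$ is diagonal, with entries 0 and 1.

If $l$ is not wrong, then $\pi^l(\bar y^l)=\bar x^l$. If $l$ is wrong, then $y^l$ and $\bar y^l$ lie in different intervals. Since they differ by less than $\frac12$, these intervals are adjacent, and their common endpoint is the bound nearest to $\bar y^l$. Thus $\delta_l\le|y^l-\bar y^l|$. The two affine pieces agree at that endpoint and their slopes differ by one. In both cases, therefore,

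$$|\pi^l(\bar y^l)-\bar x^l|=d^l. \tag{8}$$

Put $M=I-sH(x)$ and $\hat u=x+z$, where $z$ is the Newton direction. As in [8], the conditions defining $z$ may be written $\hat u=\pi[G(x)+M(\hat u-x)]$. Hence

$$\hat u-\bar x=DM(\hat u-\bar x)+D[G(x)-G(\bar x)-M(x-\bar x)]+\pi(\bar y)-\bar x .$$

The expression in brackets equals

$$\int_0^1 s\,[H(x)-H(\bar x+\theta(x-\bar x))](x-\bar x)\,d\theta ,$$

which vanishes for quadratic $F$. Now use Lemma 1, (8), and $\|u-\bar x\|_i\le\|\hat u-\bar x\|_i$. Q.E.D.

The margins are not independent, since each may depend on all of $b$. The next lemma takes the place of independence.

*Lemma 3:* For any index set $V$ and positive numbers $h_i$,

$$\Pr\{\delta_i\le h_i\text{ for all }i\in V\}\le\prod_{i\in V}\frac{8\phi h_i}{s}.$$

In particular, all margins are positive almost surely.

*Proof:* Put $\Psi(x)=x-s\nabla F(x)$. Then $\bar y=\Psi(P_Q\bar y)+sb$, and $\Psi\circ P_Q$ is nonexpansive in the Euclidean norm.

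Take two vectors $b,\tilde b$ that agree outside $V$. Let $\Delta$ be the difference of the corresponding vectors $\bar y$, and $\Delta_1$ the difference of their images under $\Psi\circ P_Q$. We have

$$\Delta=\Delta_1+s(b-\tilde b),\qquad |\Delta_1|\le|\Delta| .$$

Since $\Delta$ and $\Delta_1$ agree outside $V$, their restrictions to $V$ satisfy $|(\Delta_1)_V|\le|\Delta_V|$. It follows that $s|b_V-\tilde b_V|\le2|\Delta_V|$.

Thus, with the other coordinates of $b$ fixed, the map $b_V\mapsto\bar y_V$ is one-to-one and its inverse has Lipschitz constant $2/s$. The inverse therefore enlarges volume by a factor of at most $(2/s)^{|V|}$. The event in question confines $\bar y_V$ to a set of volume at most $\prod_{i\in V}4h_i$, and the conditional density of $b_V$ is at most $\phi^{|V|}$. Q.E.D.

*Proof of Proposition 1:* Put $C=1+8\phi S/s$, and choose $t_0$ so that

$$\Big(\frac qp\Big)^{t_0}\max\Big\{R\sqrt S,\ \frac{\sqrt S+K}{1-q}\Big\}\le1,\qquad p^{t_0}<\frac12,\qquad C\sum_{\tau\ge t_0}\Big(\frac p{\bar\rho}\Big)^{\tau}\le\ln2 . \tag{9}$$

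We may assume that all margins are positive. Consider a run as in the statement. Let $y_j=G[\Gamma^{t_j-1}(u_{j-1})]$, so that $x_j=P_Q(y_j)$, and put $E_j(k)=\|y_j-\bar y\|_k$. Lemma 1 gives

$$\|x_j-\bar x\|_k\le E_j(k)\le q^{t_j}\|u_{j-1}-\bar x\|_k .$$

We first show that

$$E_j(k)\le p^{\tau_j}\qquad\text{for all }j,k. \tag{10}$$

For $j=1$ this follows from (6) and (9). If it holds for $j$, then Lemma 2 applies at $x_j$ and yields

$$\delta_l\le E_j(l)\le p^{\tau_j}\qquad\text{for every $l$ wrong at }x_j. \tag{11}$$

For $j<r$, combining (6), (7), and (9) gives

$$E_{j+1}(k)\le p^{t_{j+1}}\max\Big\{\max_{l\text{ wrong at }x_j}e^{-\eta|k-l|/2}\delta_l,\ \ p^{\tau_j}E_j(k)\Big\}, \tag{12}$$

where the inner maximum is omitted if no variable is wrong. This proves (10) for $j+1$.

Now suppose that $i$ is wrong at $x_r$. We trace the error backward, constructing indices $i_r,\dots,i_1$ and a set $J\subset\{1,\dots,r\}$. Set $i_r=i$ and put $r$ in $J$. Given $i_{j+1}$, examine (12) with $k=i_{j+1}$. If the maximum is attained by the term of a wrong variable $l$, set $i_j=l$ and put $j$ in $J$. Otherwise set $i_j=i_{j+1}$ and leave $j$ out of $J$.

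Let $m<j$ be consecutive elements of $J$. Then $i_{m+1}=\cdots=i_j$, and repeated use of (12) gives

$$\delta_{i_j}\le E_j(i_j)\le p^{\tau_j-\tau_m}\Big(\prod_{m<k<j}p^{\tau_k}\Big)e^{-\eta|i_j-i_m|/2}\,\delta_{i_m}. \tag{13}$$

The margins therefore decrease strictly along $J$, so *the indices $i_j$, $j\in J$, are distinct*. Inserting $\delta_{i_m}\le p^{\tau_m}$ in (13), we obtain

$$\delta_{i_j}\le e^{-\eta|i_j-i_m|/2}\,p^{\tau_{m+1}+\cdots+\tau_j}. \tag{14}$$

For the least element $j$ of $J$, the same calculation, ending with $E_1(i_j)\le p^{\tau_1}$, gives

$$\delta_{i_j}\le p^{\tau_1+\cdots+\tau_j}. \tag{15}$$

For a given schedule, set $J$, and distinct indices, (14) and (15) are conditions on $b$ alone. Each $\tau_k$ occurs in exactly one of the exponents. By Lemma 3, the probability that all the conditions hold is at most

$$p^W(8\phi/s)^{|J|}\prod e^{-\eta|i_j-i_m|/2},$$

the product being over consecutive pairs in $J$. Sum over the indices other than $i_r=i$, starting with the earliest. Each summation contributes at most $S$. Summing also over $J$ gives at most $p^WC^r$.

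Finally, sum over all schedules of spacing at least $t_0$ and weight at least $w$. Each is determined by a nonempty finite set of integers not less than $t_0$. By (9), the total is at most

$$\bar\rho^{\,w}\sum_{\text{schedules}}\ \prod_{j=1}^rC\Big(\frac p{\bar\rho}\Big)^{\tau_j}\le\bar\rho^{\,w}\Big[\prod_{\tau\ge t_0}\Big(1+C\Big(\frac p{\bar\rho}\Big)^{\tau}\Big)-1\Big]\le\bar\rho^{\,w}.$$

Q.E.D.

*Corollary 1.1:* Let Assumptions 1–3 hold, and let $\epsilon\in(0,1)$ and $R>0$. There is a $t_0$ independent of $N$ such that, with probability at least $1-N^{-\epsilon/2}$, every run with $|u_0-\bar x|_\infty\le R$, spacing at least $t_0$, and weight at least $(1+\epsilon)T_N$ identifies the optimal face. For such a run, $u_r=\bar x$ if $F$ is quadratic, and in general

$$|u_r-\bar x|_\infty\le\frac{K\sqrt S}{1-q}\,|x_r-\bar x|_\infty^2 .$$

*Proof:* Take $\bar\rho=\rho^{(1+\epsilon/2)/(1+\epsilon)}$ and $w=(1+\epsilon)T_N$ in Proposition 1, and sum over $i$. Then apply (6) and Lemma 2 with $d=0$. Q.E.D.

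*Corollary 1.2:* On the event of Corollary 1.1, for the same starting points and $N\ge2$:

a) For every $r$, some schedule with $r$ Newton steps and at most $(1+\epsilon)T_N/r+rt_0$ projection steps identifies the optimal face.

b) The schedule $\tau_j=jt_0$ identifies it within

$$(t_0+1)\Big\lceil\sqrt{2(1+\epsilon)T_N/t_0}\,\Big\rceil=O(\sqrt{\ln N})$$

steps of both kinds together.

*Proof:* For a), take $\tau_1=\max\{t_0,\lceil(1+\epsilon)T_N/r\rceil\}$ and all later gaps equal to $t_0$. For b), the weight is $t_0r(r+1)/2$. Q.E.D.

To see how the required spacing depends on conditioning, put $\kappa=1/(1-\rho)$ and place $q,p,\bar\rho$ at equal intervals between $\rho$ and 1. With $\alpha,K,\phi/s,R$ fixed, (9) holds with $t_0=O(\kappa\ln\kappa)$ as $\kappa\to\infty$.

If the widths $\mu_i-\lambda_i$ are uniformly bounded, one need not know $t_0$. Proposition 1 then applies from any iterate, so it is enough to let the gaps tend to infinity and discard finitely many initial cycles. For example, $t_j=\lceil\ln(j+1)\rceil$ gives $\tau_r$ of order $r\ln r$ and weight of order $r^2\ln r$. The face is then identified in $O(\sqrt{\ln N\,\ln\ln N})$ steps with probability tending to one.

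## III. The Case of a Storage Problem—Sharpness and the Cost of the Switching Test

*Example 1:* Let $Q=[0,1]^N$, $s=1$, and $\gamma=\rho/2$. Let the $b^i$ be independent and uniform on $[-1,1]$. With $x^0=x^{N+1}=0$, put

$$F(x)=\frac\gamma2\sum_{i=0}^N(x^{i+1}-x^i)^2+\frac{1-\rho}2\sum_{i=1}^N(x^i)^2. \tag{16}$$

This is a reservoir problem of the type in [3, Example 2], with a holding cost and a random value for the stored water. The Hessian has unit diagonal, so $s=1$ agrees with the scaling and initial step size used in [3]. The projection step is

$$\Gamma(x)^i=\min\big\{1,\ \max\{0,\ \gamma(x^{i-1}+x^{i+1})+b^i\}\big\}. \tag{17}$$

For $0<\rho<1$, Assumptions 1–3 hold with this $\rho$ and with $\alpha=1$, $K=4$, $\phi=\frac12$. The following proposition is proved in the Appendix.

*Proposition 2:* In Example 1, let $\rho,\epsilon\in(0,1)$ and $u_0=0$. There are constants $t_0$ and $c>0$, independent of $N$, such that the following statements hold simultaneously with probability tending to one.

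a) Every run with spacing at least $t_0$ and weight at most $(1-\epsilon)T_N$ fails to identify the optimal face. So does every run, of any spacing, with weight at most $c\ln N$.

b) $A[\Gamma^{k+1}(0)]\ne A[\Gamma^k(0)]$ for every $k$ with $0\le k\le(1-\epsilon)T_N$.

Part a) and Corollary 1.1 locate the threshold. Among sufficiently spaced schedules, success on this problem is decided by the weight alone, except between $(1-\epsilon)T_N$ and $(1+\epsilon)T_N$. In particular, such a schedule with $r$ Newton steps needs more than $(1-\epsilon)T_N/r$ projection steps, which matches the leading term of Corollary 1.2a).

Part b) applies to the combined method of [3] with the test (2). The Hessian of (16) is at most $(1+\rho)I$, and $|x-\Gamma(x)|^2\le\nabla f(x)'[x-\Gamma(x)]$ by the projection inequality. Therefore

$$f(x)-f[\Gamma(x)]\ge\frac{1-\rho}2\,\nabla f(x)'[x-\Gamma(x)]\ge\frac{1-\rho}2\,|x-\Gamma(x)|^2 .$$

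Both Armijo rules of [3] thus accept the initial step $s=1$ whenever their parameter satisfies $\sigma\le(1-\rho)/2$. For the value $\sigma=0.1$ used there, this means $\rho\le0.8$. The combined method then coincides with (17) until (2) is passed. With probability tending to one, it neither terminates nor takes a Newton step in its first $(1-\epsilon)T_N$ iterations, whereas a periodic schedule reaches the exact solution in $O(\sqrt{\ln N})$ iterations.

## IV. Other Active-Set Methods—The Role of the Assumptions

One may ask whether other step sizes, or more work on each face, could improve on $\sqrt{\ln N}$. Call a sequence $\{\tilde x_m\}$ in $[0,1]^N$ *sign-respecting* if

$$\tilde x_m^i=0\ \text{ and }\ \frac{\partial f(\tilde x_m)}{\partial x^i}>0\qquad\text{imply}\qquad\tilde x_{m+1}^i=0. \tag{18}$$

The sequence may otherwise depend on the data in any way. Condition (18) allows projection steps with arbitrary step sizes and positive diagonal scalings. It also allows arbitrary moves within the current face, including the partial Newton steps suggested in [3], and the projected Newton steps of [6].

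We use one further example, in which the coupling is sparse but does not follow a time axis.

*Example 2:* Let the $N$ variables be the vertices of a complete tree of depth $h\ge1$ in which every internal vertex has 64 children. Let $Q=[0,1]^N$, $s=1$, and

$$F(x)=\frac12|x|^2-\frac1{32}\sum_{\text{edges }\{i,l\}}x^ix^l .$$

Let the $b^i$ be independent, uniform on $[1,2]$ at the leaves and on $[-1,0]$ elsewhere. The adjacency matrix is $U+U'$, where $U$ sums over children and $|U|=8$. Hence Assumptions 1 and 3 hold with $\rho=\frac12$ and $\phi=1$.

*Proposition 3:* With probability tending to one, every sign-respecting sequence with $\tilde x_0=0$ has a wrong variable at each of $\tilde x_0,\dots,\tilde x_k$, where

a) $k=\big\lfloor\sqrt{\ln N/\ln(4/\rho)}\big\rfloor$ in Example 1 with $0<\rho<1$;

b) $k=\lfloor\ln N/(5\ln\ln N)\rfloor$ in Example 1 with $\rho=1$;

c) $k=h\ge\log_{64}N-1$ in Example 2.

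The proof is in the Appendix. It uses the familiar fact that such methods release constraints one layer at a time. This effect is analyzed for obstacle problems in [10], and a similar one underlies the classical lower bounds for gradient methods [17].

Part a) shows that the order in Corollary 1.2b) is optimal among sign-respecting methods. In b) the cost is still strictly convex and tridiagonal, but its condition number grows with $N$. In c) the condition number is at most 3, but the coupling is not local. Thus neither Assumption 1 nor Assumption 2 can be omitted.

## V. Conclusions

Under Assumptions 1–3, Newton steps on a wrong face have a definite value. For sufficiently spaced schedules, a step taken at time $\tau$ contributes $\tau$ toward the total of about $T_N$ that ensures identification, and this accounting is asymptotically exact for the storage problem started at the origin. On that problem, waiting for the whole active set to settle raises the iteration count from order $\sqrt{\ln N}$ to at least order $\ln N$.

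The results are asymptotic, and we report no computations. They do not cover the two numerical examples of [3], which have deterministic data and become ill-conditioned as the horizon grows. We have not determined the exact constant for closely spaced Newton steps. Nor have we shown that the law survives when the spacing requirement is replaced by a line search on the Newton step.

## Appendix

Both proofs use the following fact. If each of $n$ disjoint blocks of coordinates of $b$ has a property with probability at least $\pi$, then the probability that none has it is at most $\exp(-n\pi)$.

### Proof of Proposition 2

Let $B_n$ be the $n\times n$ matrix with $\gamma$ next to the diagonal and zeros elsewhere, and let $e_n$ be the last unit vector of $R^n$. The matrix $(I-B_n)^{-1}=\sum_{k\ge0}B_n^k$ is nonnegative, with row sums at most $1/(1-\rho)$. Vector inequalities below are coordinatewise.

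Fix $\ell\ge2$. The largest eigenvalue of $B_\ell$ is $\rho_\ell=\rho\cos[\pi/(\ell+1)]$. Let $\psi$ be its positive unit eigenvector, and put $\omega=(\psi^\ell)^2$. For $n\ge\ell$ and even $k$, counting walks and using the spectral decomposition give

$$(B_n^k)_{nn}\ge(B_\ell^k)_{\ell\ell}\ge\omega\rho_\ell^k .$$

Consequently,

$$(B_n^k)_{nn}+(B_n^{k+1})_{nn}\ge\omega\rho_\ell^{k+1}\qquad\text{for all }k\ge0,\ n\ge\ell. \tag{A1}$$

*Construction of a block.* Fix a schedule. Take $\ell+r+2$ consecutive indices and renumber them $0,\dots,\ell+r+1$. With $\nu=(1-\rho)/4$, require

$$b^0\le-\rho,\qquad b^{\ell+r+1}\le-\rho,\qquad b^1,\dots,b^\ell\in[\nu,2\nu]. \tag{A2}$$

For $\ell\le n\le\ell+r$, let $\zeta_n=(I-B_n)^{-1}(b^1,\dots,b^n)'$, and let $v_n$ be its last coordinate. Put $\theta_j=\omega\rho_\ell^{t_j}<1$. For $j=1,\dots,r$ and $n=\ell+j-1$, require successively

$$\tfrac12\gamma\theta_jv_n\le h_j\le\gamma\theta_jv_n,\qquad\text{where }h_j=b^{n+1}+\gamma v_n. \tag{A3}$$

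Padding vectors with zeros where necessary, we have

$$(I-B_{n+1})(\zeta_{n+1}-\zeta_n)=h_je_{n+1}. \tag{A4}$$

Now $\zeta_\ell>0$ and $v_\ell\ge\nu$. By induction, (A3) and (A4) give $\zeta_{n+1}>0$, $v_{n+1}\ge h_j>0$, and $-\gamma v_n\le b^{n+1}\le0$. Since no coefficient in the block exceeds $2\nu$, the coordinates of each $\zeta_n$ are at most $\frac12$.

*Behavior of the method on the block.* By (17) and (A2), the two end variables remain zero throughout the run, whatever happens elsewhere. We claim that on the interior of the block

$$u_j=\zeta_{\ell+j-1},\qquad j=1,\dots,r. \tag{A5}$$

Let $n=\ell+j-1$, assume the claim for earlier cycles, and put $g=\zeta_n-u_{j-1}\in R^n$. The vector $(I-B_n)g$ equals $(b^1,\dots,b^\ell)'$ if $j=1$, and $h_{j-1}e_n$ otherwise. It is nonnegative in either case, so $g\ge0$ and $g\ge B_ng$. As $g^n=v_n$, it follows that

$$g\ge v_n(e_n+B_ne_n). \tag{A6}$$

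Define $\xi_k=\zeta_n-B_n^kg$. These vectors start at $u_{j-1}$ and satisfy $\xi_{k+1}=B_n\xi_k+(b^1,\dots,b^n)'$. They increase with $k$, because $\xi_{k+1}-\xi_k=B_n^k(I-B_n)g$. They are bounded by $\zeta_n$, and all $n$ coordinates are positive for $k\ge1$. For $k<t_j$, relations (A1), (A3), and (A6) give

$$b^{n+1}+\gamma\xi_k^n=h_j-\gamma(B_n^kg)^n\le h_j-\gamma v_n\omega\rho_\ell^{k+1}\le0 .$$

Thus variable $n+1$ remains zero during the $t_j$ projection steps. So do the later variables of the block, which have zero neighbors and nonpositive coefficients. Hence $\xi_1,\dots,\xi_{t_j}$ are the actual iterates on the block. Its free variables at $x_j$ are exactly $1,\dots,n$, and their Newton equations decouple from the others and have the solution $\zeta_n$. This proves (A5).

At $u_r$, variable $\ell+r$ is zero and its partial derivative is $-h_r<0$. Therefore $u_r\ne\bar x$. Since $F$ is quadratic, the run has not identified the optimal face.

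*Probability of the block.* Condition (A2) has a probability $c_0>0$ depending only on $\rho$ and $\ell$. Given the preceding coordinates, the $j$th condition (A3) restricts $b^{n+1}$ to a subinterval of $[-1,0]$ and has probability $\gamma\theta_jv_n/4$. Using $v_\ell\ge\nu$ and $v_{n+1}\ge\gamma\theta_jv_n/2$, we see that this is at least

$$\nu\prod_{k=1}^j\frac{\gamma\theta_k}4\ge c_1^{\,j}\rho_\ell^{\tau_j},\qquad c_1=\frac{\nu\gamma\omega}4 .$$

If the spacing is at least $t_0$, then $j\le\tau_j/t_0$. The whole block therefore has probability at least

$$c_0\tilde\rho^{\,W},\qquad\tilde\rho=c_1^{1/t_0}\rho_\ell . \tag{A7}$$

Choose $\ell$, and then $t_0$, so large that $\tilde\rho^{\,1-\epsilon}\ge\rho^{1-\epsilon/2}$. For $W\le(1-\epsilon)T_N$, the bound (A7) is at least $c_0N^{-1+\epsilon/2}$. There are at least $\lfloor N/(\ell+T_N+2)\rfloor$ disjoint blocks and at most $2^{T_N}$ schedules to consider. The probability that some schedule has no suitable block is at most

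$$2^{T_N}\exp\Big(-c_0N^{-1+\epsilon/2}\Big\lfloor\frac N{\ell+T_N+2}\Big\rfloor\Big),$$

which tends to zero. For arbitrary spacing, repeat the argument with $\ell=2$, $t_0=1$, and $c=1/[2\ln(1/\tilde\rho)]$, so that (A7) is at least $c_0N^{-1/2}$ for $W\le c\ln N$. This proves a).

*The switching test.* The case $k=0$ of b) holds as soon as some $b^i$ lies in $(0,1)$. For $k\ge1$, take the large $\ell$ chosen above and a block with $r=1$ satisfying (A2). Put $\xi_m=\sum_{a=0}^{m-1}B_\ell^a(b^1,\dots,b^\ell)'$, and replace (A3) by

$$\gamma\xi_{k-1}^\ell\le-b^{\ell+1}<\gamma\xi_k^\ell . \tag{A8}$$

The $\xi_m$ increase with $m$, so by (17) variable $\ell+1$ is zero through step $k$ and free after step $k+1$.

Since $(b^1,\dots,b^\ell)'\ge\nu\psi$, the interval in (A8) has length at least $\gamma\nu\sqrt\omega\,\rho_\ell^{k-1}$. For $k\le(1-\epsilon)T_N$, the probability of the block is thus at least a constant times $N^{-1+\epsilon/2}$. There are $\lfloor N/(\ell+3)\rfloor$ disjoint blocks, and a union bound over $k$ proves b). Q.E.D.

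### Proof of Proposition 3

Measure distance in the underlying path or tree. Suppose $b^l<0$ for every $l$ at distance less than $k$ from a vertex $i$. If such a variable and all its neighbors are zero, its partial derivative is $-b^l>0$, and by (18) it remains zero for one more step. By induction, $\tilde x_m$ vanishes within distance $k-m$ of $i$. In particular $\tilde x_m^i=0$ for $m\le k$. It suffices in each case to find such a vertex with $\bar x^i>0$.

For a) and b), consider a block numbered $0,\dots,2k$ with $b^0\ge\frac12$ and $b^1,\dots,b^{2k-1}<0$, and take $i=k$. The equation $\bar x=\Gamma(\bar x)$ gives

$$\bar x^0\ge\tfrac12,\qquad\bar x^j\ge\gamma(\bar x^{j-1}+\bar x^{j+1})+b^j,\quad j=1,\dots,2k-1. \tag{A9}$$

For a), put $w_j=\frac12(\rho/4)^j$ and require also $b^j\ge-w_j$ for $j=1,\dots,k$. Since $\gamma w_{j-1}=2w_j$, (A9) gives $\bar x^j\ge w_j>0$ for $j\le k$. The probability of the block is

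$$\frac14\,2^{-(k-1)}\prod_{j=1}^k\frac{w_j}2=\frac12\,8^{-k}\Big(\frac\rho4\Big)^{k(k+1)/2}\ge N^{-1/2-o(1)}.$$

For b), where $\gamma=\frac12$, require instead $b^j\ge-1/(8k^2)$ for $j=1,\dots,2k-1$. By (A9), the sequence $\bar x^j+j(2k-j)/(8k^2)$ is concave on $0,\dots,2k$. Comparing its middle value with its end values gives $\bar x^k+\frac18\ge\frac14$. The probability of the block is

$$\tfrac14(16k^2)^{-(2k-1)}\ge N^{-4/5-o(1)}.$$

In both cases there are $N^{1-o(1)}$ disjoint blocks, so a suitable one exists with probability tending to one.

For c), let $x$ have all coordinates equal to one. At an internal vertex the partial derivative of $f$ is at most $1-\frac{64}{32}-b^i\le0$, and at a leaf it is at most $1-b^i\le0$. Hence this point is $\bar x$. Almost surely $b^l<0$ at every internal vertex, so the root is the required vertex, with $k=h$. Q.E.D.
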